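# The Minimax Inferior Sampling Rate in Linear Bandit Problems with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a bandit problem in which a random covariate is revealed before each pull and the mean rewards are linear in an unknown parameter. A policy is judged by the expected number of inferior pulls in $n$ stages. Goldenshluger and Zeevi (2011) showed that the minimax value of this number is at least of order $\ln n$ when the oracle rule lacks *persistent excitation*. We determine the minimax value up to constants, for every parameter set, every bounded covariate distribution, every noise level and every horizon. The characterization gives a necessary and sufficient condition for boundedness. It also shows that lack of excitation can have a polynomial cost: for two separated regression lines and a uniform covariate, the minimax value is of order $n^{2/3}$.

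**Keywords:** Multi-armed bandit, side information, inferior sampling rate, persistent excitation, minimax rate.

## I. Introduction

In the allocation problem of Robbins (1952), a decision maker samples repeatedly from populations with unknown means and tries to avoid the inferior ones. Lai and Robbins (1985) proved that a uniformly good policy must make of order $\ln n$ inferior selections in $n$ stages, and that this order is attainable.

The picture changes when a covariate is observed before each decision [see Woodroofe (1979), and Wang, Kulkarni and Poor (2005)]. Different arms may be best at different covariate values, so correct decisions alone may reveal all the parameters. Goldenshluger and Zeevi (2011) called this persistent excitation and studied its absence. They considered two regression lines, a covariate uniform on $\{-1,1\}$, and the set $\Theta_\eta$ of $\eta$-separated pairs of lines crossing at zero. For the minimax expected number of inferior pulls they proved that

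$$S_n^*(\Theta_\eta)\ge C\sigma^2\eta^{-2}\ln n \tag{1}$$

for large $n$, where $\sigma^2$ is the noise variance. For a general bounded covariate, they obtained a bound of the same form over a two-point set built from any configuration that lacks excitation.

Sharper results are available under additional assumptions. For finitely many covariate values, Hao, Lattimore and Szepesvári (2020) found the optimal coefficient of $\ln n$ in the regret at a fixed parameter, in the manner of Graves and Lai (1997). That paper, Wu, Yang and Shen (2020), and Papini et al. (2021) obtain bounded regret from excitation together with a positive gap between the arms. Papini et al. also prove that excitation is necessary in the finite case. Under margin and excitation conditions, Goldenshluger and Zeevi (2009, 2013) bounded the inferior sampling rate for continuous covariates, where its typical order is $\sqrt n$. Finally, the decision-estimation coefficient of Foster et al. (2021) applies to very general models. When losses are unobserved, as they are here, it leaves gaps between upper and lower bounds that cannot be closed in that generality [Foster et al. (2023)].

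This paper gives matching bounds for the linear model with no finiteness, gap, margin or excitation assumption. Theorem 1 in Section II characterizes $S_n^*(\Theta)$ for an arbitrary set $\Theta$ through deterministic inequalities between pairs of configurations. No logarithmic factor is lost, which matters because the quantity itself is often logarithmic or smaller. Theorem 2 reduces the characterization to a formula when $\Theta$ is convex.

Three applications concern the two-armed model behind (1). We extend (1) to a two-sided, non-asymptotic bound for every bounded covariate. We show that, once the crossing point is unrestricted, the rate for continuous covariates is a power of $n$ determined by the shape of their support. We also exhibit a uniformly excited problem with rate $\ln\ln n$.

## II. Formulation and Main Results

### A. Description of the model.

Let $X_1,X_2,\dots$ be i.i.d. copies of a random vector $X\in\mathbb R^p$ with law $P_X$. At stage $t$, a policy $\pi$ selects an arm $\pi_t\in\{1,\dots,K\}$ using $X_t$ and the past, and observes

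$$Y_t=\theta^T\phi(X_t,\pi_t)+\varepsilon_t. \tag{2}$$

The measurable map $\phi$ is known. The *configuration* $\theta$ belongs to a given nonempty set $\Theta\subseteq\mathbb R^d$. The errors are i.i.d. $N(0,\sigma^2)$ and independent of the covariates. We assume the following throughout.

**(A)** For some $B\ge1$ and $\lambda>0$, $\max_i\|\phi(X,i)\|\le B$ almost surely, and $\sum_{i=1}^K\mathbb E\,\phi(X,i)\phi(X,i)^T\succeq\lambda I$.

The second condition can be arranged by passing to the span of the features. The *two-armed affine model* has mean rewards $\alpha_i+\beta_i^Tx$, $i=1,2$, with $\theta_i=(\alpha_i,\beta_i)$ and $\theta=(\theta_1,\theta_2)$. It satisfies (A) whenever $X$ is bounded and has nonsingular covariance. For $p=1$ it is the model of Goldenshluger and Zeevi (2011).

The oracle rule is $\pi^*_\theta(x)=\operatorname{argmax}_i\theta^T\phi(x,i)$, with ties resolved in favor of the smallest index. The maximal and minimax inferior sampling rates are

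$$S_n(\pi,\Theta)=\sup_{\theta\in\Theta}\sum_{t=1}^n\mathbb P_\theta^\pi\{\pi_t\ne\pi_\theta^*(X_t)\},\qquad S_n^*(\Theta)=\inf_\pi S_n(\pi,\Theta).$$

Unless stated otherwise, the positive constants $c$, $C$ and those implicit in $\asymp$ depend only on $K,d,B,\lambda$.

### B. A characterization of the inferior sampling rate.

Let $H_\theta=\mathbb E\,\phi(X,\pi_\theta^*(X))\phi(X,\pi_\theta^*(X))^T$. For an ordered pair of configurations define

$$\rho(\theta,\theta')=\mathbb P\{\pi^*_\theta(X)\ne\pi^*_{\theta'}(X)\},$$

$$D(\theta,\theta')=\frac{(\theta-\theta')^TH_\theta(\theta-\theta')}{\sigma^2},\qquad \Delta(\theta,\theta')=\frac{\|\theta-\theta'\|^2}{\sigma^2}.$$

We omit the arguments when they are $(\theta,\theta')$. The pseudometric $\rho$ is the cost per stage of confusing the two configurations. The quantity $D$ measures the information that a correct pull supplies against $\theta'$, and $\Delta$ measures the information that a deliberate inferior pull can supply.

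**Definition 1:** A number $s\ge1$ is an *admissible budget* for $(\Theta,n)$ if there are functions $r_1,\dots,r_n:\Theta\to[0,\infty)$ such that $\sum_{t=1}^n r_t(\theta)\le s$ for all $\theta\in\Theta$, and

$$\rho\le r_t(\theta)+r_t(\theta')\,e^{tD+s\Delta}\qquad\text{for all }\theta,\theta'\in\Theta,\ 1\le t\le n. \tag{3}$$

The infimum of the admissible budgets is denoted by $V_n(\Theta)$.

**Theorem 1:** For every $\Theta\subseteq\mathbb R^d$, $\sigma>0$ and $n\ge1$,

$$\frac{V_n(\Theta)}{4B^2}\ \le\ 1\vee S_n^*(\Theta)\ \le\ C\,V_n(\Theta), \tag{4}$$

where $C$ is bounded by a polynomial in $K,d,B,1/\lambda$.

**Remarks:**

1) For fixed $s$, admissibility is a linear feasibility problem in which no policy appears. The theorem says that comparisons between pairs of configurations, coupled through a common budget, account for the whole difficulty of the problem.

2) The sequence $S_n^*(\Theta)$ is bounded if and only if some finite $s$ satisfies Definition 1 with $n=\infty$. Indeed, for fixed $s$ the solution sets for $n=1,2,\dots$ are nested closed subsets of the compact space $[0,s]^{\mathbb N\times\Theta}$.

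3) The policy attaining (4) uses $n,\sigma,P_X$ and $\Theta$, as the definition of $S_n^*$ permits. We make no claim about its computational cost or about sharpness of the constants.

### C. Relation to two-point lower bounds.

Retaining one pair at a time leads to the explicit quantity

$$\Psi_n(\Theta)=\sup_{\theta,\theta'\in\Theta,\ \theta\ne\theta'}\ \frac1\Delta\ln\Big(1+\frac{\rho\,\Delta}{D+1/n}\Big),\qquad \sup\emptyset=0.$$

**Theorem 2:** For every $\Theta$, $\sigma$ and $n$,

$$c\,\Psi_n(\Theta)\le1\vee S_n^*(\Theta)\le C\Big(1\vee\sum_{t=1}^n\frac{\Psi_t(\Theta)}t\Big).$$

If $\Theta$ is convex, then $1\vee S_n^*(\Theta)\asymp1\vee\Psi_n(\Theta)$.

**Remarks:**

1) Both theorems of Goldenshluger and Zeevi (2011) are proved by constructing a pair with $D=0$ and $\rho>0$. Such a pair gives $\Psi_n\ge\Delta^{-1}\ln(1+n\rho\Delta)$, so Theorem 2 contains their bounds. Pairs of this kind also appear as the "decoys" of Slivkins, Xu and Zuo (2025).

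2) The convex case is an analogue, for sequential allocation, of the modulus of continuity theory of Donoho and Liu (1991).

### D. The effect of persistent excitation.

The remaining results concern the two-armed affine model. We begin with $p=1$ and the set in (1),

$$\Theta_\eta=\{\theta:\alpha_1=\alpha_2,\ |\beta_1-\beta_2|\ge\eta\}.$$

**Corollary 1:** Let $|X|\le\bar x$ and $\operatorname{Var}X\ge v_0>0$, and put $\nu=\min_{a,b}\mathbb E(|X|-a-bX)^2$. For all $n,\eta,\sigma$,

$$1\vee S_n^*(\Theta_\eta)\asymp1\vee\frac{\sigma^2}{\eta^2}\ln\Big(1+\min\Big\{\frac{n\eta^2}{\sigma^2},\frac1\nu\Big\}\Big),$$

with $1/0=\infty$ and constants depending only on $\bar x$ and $v_0$.

Thus the logarithmic growth in (1) occurs exactly when $\nu=0$, that is, when $X$ takes two values or never changes sign. Otherwise the growth stops when $n$ reaches the order $\sigma^2/(\eta^2\nu)$.

Next we free the crossing point and consider, for any $p$, the set $\overline\Theta_\eta=\{\theta:\|\theta_1-\theta_2\|\ge\eta\}$. Suppose that $X$ is supported on a convex body $\mathcal X$. For a unit vector $\omega$ let $z_\omega(x)=\omega^Tx-\min_{y\in\mathcal X}\omega^Ty$. Then

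$$v(h)=\sup_\omega\mathbb P\{z_\omega(X)\le h\}$$

is the largest probability of a cap of depth $h$.

**Theorem 3:** Suppose that $X$ has a density with values in $[c_0^{-1},c_0]$ on $\mathcal X$. For all $n,\eta,\sigma$,

$$1\vee S_n^*(\overline\Theta_\eta)\asymp1\vee\Phi_n,\qquad \Phi_n=\sup_{h>0}\min\Big\{nv(h),\ \frac{\sigma\sqrt{nv(h)}}{\eta h}\Big\},$$

with constants depending only on $\mathcal X$ and $c_0$.

**Remarks:**

1) If $v(h)\asymp(h\wedge1)^\kappa$ and $n\ge\sigma^2/\eta^2$, then

$$\Phi_n\asymp\frac{\sigma^2}{\eta^2}\Big(\frac{n\eta^2}{\sigma^2}\Big)^{\max\{2/(2+\kappa),\,1/2\}}.$$

An interval or a polytope has $\kappa=1$, and the rate is $(n\sigma/\eta)^{2/3}$. A ball has $\kappa=(p+1)/2$, so the exponent of $n$ is $4/7$ for $p=2$ and $1/2$ for $p\ge3$.

2) On an interval, the results of Goldenshluger and Zeevi (2011) give only $\ln n$ for this set. The true rate also exceeds the order $\sqrt n$ that Goldenshluger and Zeevi (2013) obtain under excitation. The hardest configurations make one arm superior only on a thin cap, where the oracle rule collects few observations. The resulting trade-off resembles the one behind the $n^{2/3}$ rate in partial monitoring [Bartók et al. (2014)].

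The last result shows that the coupling of pairs in Definition 1 cannot be dropped.

**Corollary 2:** Let $\sigma=1$ and $\mathbb P\{X=2^{-j}\}=\mathbb P\{X=-2^{-j}\}=\frac38\,4^{-j}$ for $j\ge0$. Let $\Theta$ consist of the configurations with mean rewards $x-\tau$ and $0$, where $\tau\in\{0\}\cup\{3\cdot2^{-j}:j\ge3\}$. Then $\inf_\Theta\lambda_{\min}(H_\theta)>0$ and $\Psi_n(\Theta)\le3$ for all $n$, while $S_n^*(\Theta)\asymp\ln\ln n$ as $n\to\infty$.

The iterated logarithm has the same origin as in the sequential testing problem of Farrell (1964).

## III. Proofs

Dividing rewards and parameters by $\sigma$ leaves $\rho,D,\Delta$ unchanged, so we take $\sigma=1$. Since two oracle rules agree outside an event of probability $\rho$,

$$H_\theta\preceq H_{\theta'}+B^2\rho(\theta,\theta')I. \tag{5}$$

### A. The key lemmas.

The first lemma is an asymmetric form of Lemma 1 in Goldenshluger and Zeevi (2011). The asymmetry is in the spirit of Brown and Low (1996), and data processing is used as in Garivier, Ménard and Stoltz (2019).

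**Lemma 1:** For every policy $\pi$, the number $1\vee4B^2S_n(\pi,\Theta)$ is admissible.

*Proof:* Write $S=S_n(\pi,\Theta)$ and $\gamma_t(\theta)=\mathbb P^\pi_\theta\{\pi_t\ne\pi_\theta^*(X_t)\}$. Let $\mathcal K$ be the Kullback–Leibler divergence between the laws, under $\theta$ and $\theta'$, of the history before stage $t$. Applying the chain rule and separating correct from inferior pulls gives

$$2\mathcal K=\mathbb E_\theta^\pi\sum_{j<t}[(\theta-\theta')^T\phi(X_j,\pi_j)]^2\le tD+B^2S\Delta.$$

Suppose that $\rho>2\gamma_t(\theta)$, and condition on $\{\pi^*_\theta(X_t)\ne\pi^*_{\theta'}(X_t)\}$. The covariate $X_t$ is independent of the history and has the same law under both configurations, so the divergence remains $\mathcal K$.

Let $q$ and $q'$ be the conditional probabilities of $\{\pi_t=\pi^*_\theta(X_t)\}$ under $\theta$ and $\theta'$. Then $q\ge1/2$ and $q'\le\gamma_t(\theta')/\rho$. Data processing yields $\mathcal K\ge q\ln(1/q')-\ln2$, whence $q'\ge e^{-2\mathcal K}/4$. In all cases, therefore,

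$$\rho\le2\gamma_t(\theta)+4\gamma_t(\theta')e^{tD+B^2S\Delta}.$$

Take $r_t=4\gamma_t$. ∎

The next lemma smooths the functions $r_t$ in time. Its last assertion allows the information to be measured under the oracle rule of the *wrong* configuration.

**Lemma 2:** Let $s$ be admissible, and define $w_t(\theta)=t^{-1}\{1+\sum_{j\le t}jr_j(\theta)\}$. For all $\theta,\theta'\in\Theta$, $1\le t\le n$ and $L\ge1$,

$$w_t(\theta)\le2s,\qquad\sum_{k\ge0:\,2^k\le n}w_{2^k}(\theta)\le4s, \tag{6}$$

$$\rho\le8s\,e^{s\Delta}(D+1/n), \tag{7}$$

$$t\rho\le4L^2\big[w_t(\theta)+w_t(\theta')e^{tD/L+s\Delta}\big], \tag{8}$$

$$t\rho\le CL^2e^{5s\Delta}\big[w_t(\theta)+w_t(\theta')e^{tD(\theta',\theta)/L}\big]. \tag{9}$$

*Proof:* Assertion (6) follows from $s\ge1$ and $\sum_{k:2^k\ge j}j2^{-k}\le2$.

For (7), let $J=\lfloor(D+1/n)^{-1}\rfloor$. The claim is trivial if $J=0$. Otherwise, summing (3) over the first $J$ stages gives $J\rho\le s+se^{1+s\Delta}$, and $1/J\le2(D+1/n)$.

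If $t<L$, then (8) holds because $w_t\ge1/t$. Otherwise let $J=\lfloor t/L\rfloor$. Multiply (3) at stage $j$ by $j$, sum over $j\le J$, and use $J(J+1)/2\ge t^2/(4L^2)$.

Finally, (5) and inequality (7) for the pair $(\theta',\theta)$ give

$$D\le D(\theta',\theta)+B^2\rho\Delta\le\Gamma\,[D(\theta',\theta)+1/n],\qquad\Gamma=9B^2e^{2s\Delta}.$$

Applying (8) with $L\Gamma$ in place of $L$ proves (9) with $C=324eB^4$. ∎

The third lemma rests on a standard leave-one-out argument; see Mourtada and Rosasco (2022).

**Lemma 3:** Let $Z_1,\dots,Z_{2t}\in\mathbb R^d$ be i.i.d. with $\|Z_j\|\le B$. Put $H=\mathbb EZ_1Z_1^T$ and $G=\sum_jZ_jZ_j^T$. There is a function $\Lambda\ge1$ of these vectors such that $tH\preceq\Lambda(G+I)$ and $\mathbb E\Lambda^2\le1+(1+B^2)^2d^2$.

*Proof:* Let $G'=\sum_{j\le t}Z_jZ_j^T$ and $\Lambda'=t\operatorname{tr}\{H(G'+I)^{-1}\}$. Then $tH\preceq\Lambda'(G'+I)$. With $Z=Z_{t+1}$, the Sherman–Morrison formula and exchangeability give

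$$\mathbb E\Lambda'=t\,\mathbb EZ^T(G'+I)^{-1}Z\le t(1+B^2)\,\mathbb EZ^T(G'+ZZ^T+I)^{-1}Z\le(1+B^2)d.$$

The last $t$ vectors give an independent copy $\Lambda''$. Take $\Lambda=1\vee(\Lambda'\wedge\Lambda'')$, so that $\Lambda^2\le1+\Lambda'\Lambda''$. ∎

### B. Proof of Theorem 1

The lower bound is Lemma 1. For the upper bound, fix an admissible $s$. We construct a policy with $S_n(\pi,\Theta)\le Cs$.

We may assume that $\Theta$ is countable. Indeed, $\Theta$ is separable in the metric $\|\theta-\theta'\|+\rho$, because $L^1(P_X)$ is separable. By Pinsker's inequality, the expected number of inferior pulls of a fixed policy is continuous in this metric. It therefore suffices to treat a countable dense subset. All selections below are then measurable.

**Step 1: The policy.** Forced sampling is combined with myopic play, as in Goldenshluger and Zeevi (2013), and the myopic play is monitored, as in Bastani, Bayati and Khosravi (2021). The estimator favors configurations with a small risk allowance $w_t$, an idea familiar from adaptive estimation [Lepski (1990)].

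Set $a=1/(8d)$ and $m=Ms$, where the constant $M\ge20/a$ is chosen in Step 3. The policy consists of *runs*, each of which uses only its own data.

A run begins with a pilot phase, in which the arms are pulled cyclically until the design matrix $G=\sum_j\phi(X_j,\pi_j)\phi(X_j,\pi_j)^T$ satisfies $G\succeq mI$. Let $Q(\vartheta)$ be the pilot residual sum of squares at $\vartheta$, minus its minimum over $\mathbb R^d$.

The run continues with epochs $k=0,\dots,\bar k$, where $\bar k=\lfloor\log_2n\rfloor$. In epoch $k$ we always write $t=2^k$. The policy follows the oracle rule of a configuration $\hat\theta_k$ for $2t$ stages, where $\hat\theta_0$ is a fixed element of $\Theta$. Define $G_k$ and $Q_k$ like $G$ and $Q$, from the data of this epoch alone. If $k<\bar k$, put

$$F_k(\vartheta)=w_t(\vartheta)\exp\{aQ(\vartheta)+aQ_k(\vartheta)\}.$$

Let $\hat\theta_{k+1}$ be the first element, in a fixed enumeration of $\Theta$, at which $F_k\le2\inf_\Theta F_k$. It exists because $F_k\ge1/t$. The run proceeds to epoch $k+1$ if both of the following hold:

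- **(T1)** $t\rho(\hat\theta_k,\hat\theta_{k+1})\le m$;
- **(T2)** some $\vartheta\in\Theta$ satisfies $Q(\vartheta)\le4d$, $\ t\rho(\vartheta,\hat\theta_k)\le m$ and $F_k(\vartheta)\le m$.

Otherwise a new run begins. A run that reaches epoch $\bar k$ is *complete*, and it lasts more than $n$ stages.

Fix the true $\theta$ and let the process continue beyond stage $n$, so that the runs are i.i.d. By Wald's identity, it suffices to show that a run is complete with probability at least $1/2$ and makes at most $Cs$ inferior pulls in expectation.

**Step 2: Basic estimates.** Consider $n_0=\lceil8KB^4/\lambda^2\rceil$ pilot cycles. Their design matrix has mean $\succeq n_0\lambda I$, and its mean squared Frobenius deviation is at most $n_0KB^4$. By Chebyshev's inequality, it is $\succeq(n_0\lambda/2)I\succeq I$ with probability at least $1/2$; here we used $\lambda\le KB^2$. The expected length of the pilot is therefore at most $2Kn_0\lceil m\rceil$.

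Put $\zeta=Q(\theta)$ and $\xi_k=Q_k(\theta)$. The pilot design depends only on the covariates, so $\zeta\sim\chi^2_d$. Let $\mathcal G_k$ be the history before epoch $k$. Given $\mathcal G_k$ and the covariates of that epoch, $\xi_k$ is chi-square with at most $d$ degrees of freedom. Any such variable $\xi$ satisfies $\mathbb Ee^{2a\xi}\le\sqrt2$.

Let $\Lambda_k$ be given by Lemma 3 for epoch $k$, and set $L_k=16B^2\Lambda_k/a$. On the event that epoch $k$ is played,

$$\mathbb E[L_k^2e^{2a\xi_k}\mid\mathcal G_k]\le C, \tag{10}$$

with $C$ independent of $M$.

For $\vartheta\in\Theta$ write $u=\vartheta-\theta$. The function $Q$ is the squared $G$-distance to the least squares estimate, so $u^TGu\le2Q(\vartheta)+2\zeta$. Likewise $u^TG_ku\le2Q_k(\vartheta)+2\xi_k$. Since $G\succeq MsI$,

$$5s\|u\|^2\le\tfrac a2[Q(\vartheta)+\zeta]. \tag{11}$$

If $\psi\in\Theta$ satisfies $t\rho(\psi,\hat\theta_k)\le3m$, then (5) gives

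$$tH_\psi\preceq\Lambda_k(G_k+I)+3B^2mI\preceq4B^2\Lambda_k(G+G_k).$$

For every such $\psi$, therefore,

$$t\,u^TH_\psi u/L_k\le\tfrac a2[Q(\vartheta)+Q_k(\vartheta)+\zeta+\xi_k]. \tag{12}$$

Let $N_k=2^k\rho(\theta,\hat\theta_k)$ if epoch $k$ is played, and $N_k=0$ otherwise. The expected number of inferior pulls in epoch $k$ is $2\mathbb EN_k$.

**Step 3: A nearly correct rule leads to an accurate estimate.** For a played epoch $k<\bar k$ define

$$U_k=24L_k^2\,w_t(\theta)\,e^{2a(\zeta+\xi_k)},$$

and let $U_k=0$ otherwise. By (6) and (10), $\mathbb E\sum_kU_k\le C_1s$, with $C_1$ independent of $M$. We now fix $M=\max\{20/a,8C_1\}$.

Suppose that epoch $k<\bar k$ is played and $N_k\le3m$. Apply (8) with $\theta'=\hat\theta_{k+1}$ and $L=L_k$. Bound its exponent by (11) and (12), with $\vartheta=\hat\theta_{k+1}$ and $\psi=\theta$. Since $F_k(\hat\theta_{k+1})\le2F_k(\theta)$, we obtain

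$$t\rho(\theta,\hat\theta_{k+1})\le4L_k^2\big[w_t(\theta)+F_k(\hat\theta_{k+1})e^{a(\zeta+\xi_k)}\big]\le U_k/2. \tag{13}$$

In particular, $N_{k+1}\le U_k$ whenever $N_k\le3m$.

By Markov's inequality, the event $\{\zeta\le4d,\ \sum_kU_k\le m/2\}$ has probability at least $1/2$. We claim that on this event every epoch is played and has $N_k\le m/2$. This holds for $k=0$, since $N_0\le1$. If it holds for some $k<\bar k$, then (T1) follows from (13) and the triangle inequality. Condition (T2) holds with $\vartheta=\theta$, because $F_k(\theta)\le U_k$. Thus epoch $k+1$ is played, and $N_{k+1}\le U_k\le m/2$.

Hence a run is complete with probability at least $1/2$.

**Step 4: A badly wrong rule is detected.** Suppose that (T2) holds after epoch $k$, with witness $\vartheta$. Apply (9) with $\theta'=\vartheta$ and $L=L_k$, and use (11) and (12), this time with $\psi=\vartheta$. Together with (6), this gives

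$$t\rho(\theta,\vartheta)\le CL_k^2e^{a(4d+\zeta)/2}\big[2s+F_k(\vartheta)e^{a(\zeta+\xi_k)/2}\big]\le CmL_k^2e^{a(\zeta+\xi_k)}.$$

Consequently (T2) implies

$$N_k\le m+t\rho(\theta,\vartheta)\le CmL_k^2e^{a(\zeta+\xi_k)}.$$

Both $N_k$ and $\zeta$ are $\mathcal G_k$-measurable. By (10) and Markov's inequality, there is a constant $C_2\ge3$ such that, with $\bar N=C_2me^{a\zeta}$,

$$\mathbb P\{\text{epoch }k+1\text{ is played}\mid\mathcal G_k\}\le1/6\quad\text{on }\{N_k>\bar N\}. \tag{14}$$

**Step 5: Summation.** If epoch $k+1$ is played, then (T1) gives $|N_{k+1}-2N_k|\le2m$. Thus, if $N_k>3m$, either the run ends or

$$\tfrac43N_k\le N_{k+1}\le3N_k.$$

Once the sequence exceeds $3m$, it grows geometrically until the run ends. Its terms in $(3m,\bar N]$ therefore sum to at most $4\bar N$, and their successors sum to at most $12\bar N$. On $\{N_k>\bar N\}$, (14) gives $\mathbb E[N_{k+1}\mid\mathcal G_k]\le N_k/2$.

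Classifying each $N_{k+1}$ according to whether $N_k\le3m$, $3m<N_k\le\bar N$ or $N_k>\bar N$, we find

$$\mathbb E\sum_kN_k\le1+C_1s+12\,\mathbb E\bar N+\tfrac12\,\mathbb E\sum_kN_k.$$

The left side is at most $2n$, hence finite, and $\mathbb E\bar N\le Cs$. It follows that $\mathbb E\sum_kN_k\le Cs$. Adding the length of the pilot shows that a run makes at most $Cs$ inferior pulls in expectation. Every constant used is bounded by a polynomial in $K,d,B,1/\lambda$. ∎

### C. Proof of Theorem 2

If $s$ is admissible, then (7) gives

$$1+\frac{\rho\Delta}{D+1/n}\le1+8s\Delta e^{s\Delta}\le e^{9s\Delta}.$$

Thus $\Psi_n\le9V_n$.

Conversely, the definition of $\Psi_t$ and the inequality $e^x-1\le xe^x$ yield

$$\rho\le\Psi_te^{\Psi_t\Delta}(D+1/t)\le t^{-1}\Psi_t\,e^{tD+\Psi_t\Delta}. \tag{15}$$

By concavity and monotonicity of the logarithm, $(t/n)\Psi_n\le\Psi_t\le\Psi_n$ for $t\le n$. Hence $s=1\vee\sum_{t\le n}\Psi_t/t$ dominates every $\Psi_t$, $t\le n$, and it is admissible with $r_t=\Psi_t/t$. The first assertion now follows from Theorem 1.

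For the second assertion we use the following criterion. If

$$n\rho\le R\,(1+\sqrt{nD}+R\Delta)\qquad\text{for all }\theta,\theta'\in\Theta, \tag{16}$$

then $V_n\le1\vee4R$. Indeed, the right side of (16) is at most $2R\sqrt{n/t}\,e^{tD+R\Delta}$ for $t\le n$, so we may take $r_t=2R/\sqrt{nt}$.

Let $\Theta$ be convex and put $s=1\vee\Psi_n$. By (15), any pair with $nD\le1$ and $s\Delta\le1$ has $n\rho\le6s$. For an arbitrary pair, let $J$ be the least positive integer with $J\ge\max\{\sqrt{2nD},12B^2s\Delta\}$, and put $\theta^{(j)}=\theta+j(\theta'-\theta)/J$.

We show by induction that $n\rho(\theta,\theta^{(j)})\le6sj$. If this holds for some $j<J$, then (5) gives

$$nD(\theta^{(j)},\theta^{(j+1)})\le\frac{nD+6B^2sj\Delta}{J^2}\le1.$$

Also $s\Delta(\theta^{(j)},\theta^{(j+1)})=s\Delta/J^2\le1$. Thus $n\rho(\theta^{(j)},\theta^{(j+1)})\le6s$, which completes the induction. We conclude that $n\rho\le6sJ$, so (16) holds with $R=9Bs$. ∎

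### D. Proof of Theorem 3

Constants here depend on $\mathcal X$ and $c_0$. We write $|g|_W=\sup_W|g|$.

**Step 1: The lower bound.** Fix $\omega$ and $h>0$. Let $\mu=\mathbb P\{z_\omega(X)\le h\}$ and $J=\lceil\eta h\sqrt{n\mu}\rceil$. For some $1\le j\le J$, the slab $\{(j-1)h/J<z_\omega\le jh/J\}$ has probability at least $\mu/J$.

Give arm 1 the mean $\eta z_\omega(x)$ under both configurations. Give arm 2 the constant mean $\eta jh/J$ under $\theta$, and $\eta(j-1)h/J$ under $\theta'$. Both configurations lie in $\overline\Theta_\eta$, and

$$\Delta=(\eta h/J)^2\le\frac1{n\mu},\qquad D\le\mu\Delta\le\frac1n,\qquad\frac\mu J\le\rho\le\mu.$$

Since $n\rho\Delta\le1$,

$$\Psi_n\ge\frac1\Delta\ln\Big(1+\frac{n\rho\Delta}2\Big)\ge\frac{n\rho}3\ge\frac16\min\Big\{n\mu,\frac{\sqrt{n\mu}}{\eta h}\Big\}.$$

Hence $\Psi_n\ge\Phi_n/6$, and Theorem 2 applies.

**Step 2: Two facts about convex bodies.** Let $W\subseteq\mathcal X$ be a convex body, and let $z$ be a nonconstant affine function with $\min_Wz=0$. Contracting $W$ toward a minimizer of $z$ shows that $y^{-p}\operatorname{vol}(W\cap\{z\le y\})$ is nonincreasing in $y>0$. For $0\le\epsilon\le1$ we have $(1+\epsilon)^p-(1-\epsilon)^p\le2^p\epsilon$. Therefore, for $h>0$,

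$$P_X(W\cap\{|z-h|\le\epsilon h\})\le2^pc_0^2\,\epsilon\,P_X(W\cap\{z\le h\}). \tag{17}$$

Next, let $g$ be affine and let $W'\subseteq W$ satisfy $P_X(W')\ge P_X(W)/2$. Then

$$\int_{W'}g^2\,dP_X\ge c\,|g|_W^2\,P_X(W). \tag{18}$$

This is clear for constant $g$. Otherwise change the sign of $g$ if necessary, so that $\max_Wg=|g|_W$. Apply (17) with $z=|g|_W-g$, $h=|g|_W$ and $\epsilon=2^{-p-2}c_0^{-2}$. It shows that $W\cap\{|g|\le\epsilon|g|_W\}$ has probability at most $P_X(W)/4$, and (18) follows.

**Step 3: The upper bound.** By Theorem 1, it suffices to verify (16) with $R=C\Phi_n$. Fix a pair with $\rho>0$. Let $f$ be the mean of arm 1 minus that of arm 2 under $\theta$. Let $g_i$ be the change in the mean of arm $i$ from $\theta$ to $\theta'$, and put $g=g_1-g_2$. Then

$$|f|_{\mathcal X}\ge c\eta,\qquad|g|_{\mathcal X}\le C\sqrt\Delta,\qquad\rho\le P_X\{|f|\le|g|\}.$$

Suppose first that $|g|_{\mathcal X}>|f|_{\mathcal X}/2$, so that $\Delta\ge c\eta^2$. Taking $h=\operatorname{diam}\mathcal X$ shows that $\Phi_n\ge c\min\{n,\sqrt n/\eta\}$. Hence $n\le C\Phi_n(1+\Phi_n\Delta)$, as required.

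Otherwise $|f|\le|f|_{\mathcal X}/2$ somewhere on $\mathcal X$, so $b=\|\nabla f\|\ge c\eta$. Exchanging the arms if necessary, assume that $P_X\{f>0\}\ge1/2$. Write $f=b(z-h)$, where $z=z_{\nabla f/b}$ and $h\in\mathbb R$. Put

$$W_y=\mathcal X\cap\{z\le y\},\qquad\mu(y)=P_X(W_y),\qquad\delta=|g|_{\mathcal X}/b\le C\sqrt\Delta/\eta.$$

*Case (i): $h\le\delta$.* Here $\rho\le\mu(2\delta)$. By the definition of $\Phi_n$,

$$n\mu(2\delta)\le\max\{\Phi_n,(2\eta\delta\Phi_n)^2\}\le C\Phi_n(1+\Phi_n\Delta).$$

*Case (ii): $h>\delta$.* The two oracle rules can disagree only inside $W_{2h}$. Applying (17) with $W=\mathcal X$ and $\epsilon=|g|_{W_{2h}}/(bh)<1$ gives $\rho\le C\epsilon\mu(h)$. Moreover,

$$D=\int_{\{f>0\}}g_1^2\,dP_X+\int_{W_h}g_2^2\,dP_X.$$

Thus (18) yields $|g_1|_{\mathcal X}\le C\sqrt D$ and $|g_2|_{W_h}\le C\sqrt{D/\mu(h)}$.

Choose $x_0\in\mathcal X$ with $z(x_0)=0$. The identity $g_2(x)=2g_2((x+x_0)/2)-g_2(x_0)$ shows that $|g_2|_{W_{2h}}\le3|g_2|_{W_h}$. Consequently $\epsilon\le C\sqrt{D/\mu(h)}/(\eta h)$, and

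$$n\rho\le C\min\Big\{n\mu(h),\ \sqrt{nD}\,\frac{\sqrt{n\mu(h)}}{\eta h}\Big\}\le C\Phi_n(1+\sqrt{nD}).$$

This proves (16) in all cases. ∎

### E. Proofs of the corollaries

*Proof of Corollary 1:* Describe $\theta\in\Theta_\eta$ by its common intercept $\alpha$, by $\bar\beta=(\beta_1+\beta_2)/2$, and by $\delta=\beta_1-\beta_2$. If $\delta\delta'>0$, then $\rho=0$. Otherwise $\rho=\mathbb P\{X\ne0\}\ge v_0/\bar x^2$, and

$$D=\mathbb E\big[\alpha-\alpha'+(\bar\beta-\bar\beta')X+\tfrac12|\delta-\delta'|\,|X|\big]^2\ge\nu\eta^2,\qquad\Delta\ge2\eta^2.$$

Let $N=\min\{n\eta^2,1/\nu\}$ and $s=1\vee\eta^{-2}\ln(1+N)$. The constants $r_t=\exp\{-t\nu\eta^2-s\eta^2\}$ satisfy (3), and

$$\sum_{t\le n}r_t\le\eta^{-2}\frac N{1+N}\le s.$$

Theorem 1 gives the upper bound.

The minimizers $a,b$ in the definition of $\nu$ satisfy $|b|\le1$ and $|a|\le2\bar x$. Choose $\delta=-\delta'=\eta$, $\alpha-\alpha'=-\eta a$ and $\bar\beta-\bar\beta'=-\eta b$. Then $D=\nu\eta^2$ and $\Delta\asymp\eta^2$. Hence $\Psi_n\ge c\eta^{-2}\ln(1+N)$, and Theorem 2 gives the lower bound. ∎

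*Proof of Corollary 2:* Arm 1 is always superior at $1$ and $1/2$, and arm 2 at $-1$ and $-1/2$. This bounds $\lambda_{\min}(H_\theta)$ from below.

Identify each configuration with its threshold. For two distinct thresholds, the larger of which is $\tau$, we have in either order

$$\rho\le P_X(0,\tau]=2\tau^2/9,\qquad\tau^2/11\le D\le\Delta\le\tau^2.$$

The first inequality is an equality if the smaller threshold is $0$. In particular, $\Psi_n\le\sup\rho/D\le3$.

Let $n$ be large and put $\ell=\ln n$. The functions

$$r_t(\tau)=\tau^2\,\mathbf 1\{t\tau^2\le22\ln\ell\}+\frac{22}{t\ell}$$

have sums at most $22\ln\ell+44$. Consider a pair with larger threshold $\tau$. If $t\tau^2\le22\ln\ell$, then (3) holds because $r_t(\tau)\ge\rho$. Otherwise it holds because $e^{tD}\ge(e^{t\tau^2/22})^2\ge\ell\,t\tau^2/22$. Thus $V_n\le22\ln\ell+44$.

Conversely, let $s\le\sqrt n$ be admissible. The interval $[\sqrt n,n]$ contains at least $\ell/2$ powers of two. By (6), one of them, say $t$, has $w_t(0)\le8s/\ell$. Choose a threshold $\tau$ with $\frac1{16}\ln\ell\le t\tau^2\le\frac14\ln\ell$. Applying (8) to the pair $(\tau,0)$ with $L=1$, and using $s\le t$, gives

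$$\frac{\ln\ell}{72}\le t\rho\le4\Big[2s+\frac{8s}\ell e^{2t\tau^2}\Big]\le40s.$$

Hence $V_n\asymp\ln\ln n$, and Theorem 1 completes the proof. ∎
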